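# Profit Maximization under Mutual Influence: A Logarithmic Loss Only on the Uncertain Audience

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Given a network of $n$ users, *profit maximization* seeks a seed set $S$ that maximizes $f(S)-c(S)$, the expected number of users reached minus the cost of the seeds. The ROI-Greedy algorithm of Jin et al. falls short of an optimal set $S^*$ by at most $c(S^*)\ln\frac{f(S^*)}{c(S^*)}$, and a logarithmic loss is unavoidable on directed networks.

We ask what remains of this loss when influence is *mutual*, that is, when it spreads over independently live undirected edges or hyperedges. Let $q_v(S)$ be the probability that $S$ misses user $v$, and call $\sigma(S)=\sum_v q_v(S)(1-q_v(S))$ the *uncertain audience* of $S$. We give a randomized algorithm whose loss is, with high probability, at most
$$c(S^*)\ln\Big(1+\frac{\sigma(S^*)}{c(S^*)}\Big)+O\Big(c(S^*)\ln\ln\Big(16+\frac{f(S^*)}{c(S^*)}\Big)\Big).$$
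Its running time is polynomial in the input size and the inverse of the smallest cost. When costs are at least 1, it also approximates the minimum of seed cost plus expected unreached users within $O(\ln\ln n)$.

If hyperedges are allowed and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, both terms of the loss are necessary, the first with its constant 1. For ordinary graphs we prove only the upper bound.

## 1 INTRODUCTION

Let $V$ be a set of users, where user $u$ agrees to start a marketing campaign for an incentive $c_u>0$. A seed set $S$ costs $c(S)=\sum_{u\in S}c_u$ and reaches $f(S)$ users in expectation. Its *profit* is $f(S)-c(S)$, and its *loss* is the optimal profit minus its own.

Jin et al. [11] analyze ROI-Greedy, which keeps buying the user with the best ratio of marginal revenue to cost while that ratio exceeds 1. For every monotone submodular $f$, its loss is at most
$$c(S^*)\ln\frac{f(S^*)}{c(S^*)}.\tag{1}$$
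They apply it to the independent cascade (IC) model [12], and they derive their lower bound from set cover.

**Motivation.** The usual embedding of set cover in a social network relies on one-way links: a set influences its items, but an item passes nothing on. Ties such as friendship, co-authorship and membership of a group chat carry information in both directions. We therefore ask whether Eq. (1) is still the right loss when influence is mutual.

If every link is certain, a mutual network splits into components and the problem is trivial, whereas a directed network still encodes set cover. This suggests that, under mutual influence, the loss should depend on how *unpredictable* the best campaign is. Khanna and Lucier [13] showed that undirected edges improve the ratio $1-1/e$ for influence maximization by a constant. We know of no published result that uses mutual influence to improve the order of Eq. (1).

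**Contributions.** We show that the audience $f(S^*)$ in Eq. (1) can be replaced by the uncertain audience $\sigma(S^*)\le\min\{f(S^*),\,n-f(S^*)\}$, at a doubly logarithmic price.

- We present ROI-Boost, which attains the loss stated in the abstract on all undirected graphs and hypergraphs, in time polynomial in the input size and $1/\min_u c_u$ (Theorems 1 and 3). When $\sigma(S^*)=O(c(S^*))$, the multiplier of $c(S^*)$ is exponentially smaller than in Eq. (1).
- We prove an exchange inequality for conditional probabilities of missing a user (Lemma 2). It is the only place where mutuality is used.
- We show that both terms of the loss are necessary on hypergraphs, unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Theorem 2).

These results concern approximability. ROI-Boost uses the ellipsoid method and has large constants, and we report no experiments.

## 2 PROFIT MAXIMIZATION UNDER MUTUAL INFLUENCE

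### 2.1 Problem Definition and Notations

A *mutual network* consists of a set $V$ of $n$ users and a family of *groups* $e\subseteq V$. Each group is *live* with a given probability $p_e$, independently of the others. We write $u\leftrightarrow v$ if $u$ and $v$ lie in the same component of the hypergraph of live groups, and $v\not\leftrightarrow S$ if the component of $v$ misses $S$. When every group has two members, this is the IC model with $p(u,v)=p(v,u)$.

Table 1 defines the remaining notation. We abbreviate $S\cup\{u\}$ to $S+u$. Levels and gains may be infinite.

**Table 1: Notations.**

| Notation | Description |
|---|---|
| $q_v(S)$ | $\mathbb P[v\not\leftrightarrow S]$ |
| $f(S)$ | the expected audience, $\sum_v(1-q_v(S))$ |
| $\sigma(S)$ | the uncertain audience, $\sum_v q_v(S)(1-q_v(S))$ |
| $\varphi_v(S)$ | the *level* of $v$, $-\log_2 q_v(S)$ |
| $g_v(u\mid S)$ | the *gain* $\varphi_v(S+u)-\varphi_v(S)$, defined if $\varphi_v(S)<\infty$ |
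| $c_{\min}$ | $\min_u c_u$ |
| $c(x)$ | $\sum_u c_ux_u$, for a vector $x$ |

### 2.2 State of the Art

Eq. (1) is the best general guarantee in terms of $f(S^*)$ and $c(S^*)$. The same bound appears earlier in the work of Feige et al. [8]. Two examples show that improving it requires both mutuality and a different algorithm.

**Example 1 (directed networks).** Take a set cover instance with $N$ items and minimum cover size $K$. Let each set cost $3/2$ and point to its items with probability 1, and make the items prohibitively expensive. Then $\sigma\equiv0$. The profit of a collection $S$ of sets is the number of covered items minus $|S|/2$, as in [11]. A solution with loss $\alpha\,c(S^*)$ extends to a cover of size at most $(1+3\alpha)K$. Hence $\alpha=\Omega(\ln N)$ unless $\mathrm P=\mathrm{NP}$ [7]. □

**Example 2 (ROI-Greedy on a tree).** For $j\ge2$, join $4^j$ hub users, each of cost $2^j$, by edges of probability 1. Attach $j$ leaves, each of cost $2^{j-1}$, by edges of probability $1/2$. A single hub user is optimal, and $\sigma(S^*)=j/4<c(S^*)$.

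After $i<j$ leaves have been bought, a hub user has marginal revenue $m=2^{-i}(4^j+(j-i)/2)>2^j$. Another leaf has marginal revenue above $m/2$ at half the cost. ROI-Greedy therefore buys all $j$ leaves and loses at least $(j/2-2)\,c(S^*)$, which has the order of Eq. (1). □

## 3 ROI-Boost

This section assumes an oracle for $q_v(S)$. Section 4 removes that assumption.

### 3.1 Two Inequalities

**Lemma 1** (van den Berg, Häggström and Kahn [2, 3]). *For all $v$ and all $A,B\subseteq V$,*
$$q_v(A)\,q_v(B)\le q_v(A\cup B)\,q_v(A\cap B).$$

Theorem 3.1 and Eq. (17) of [2] give this inequality for the probability that $v$ has no path to a given set, in any digraph with independently live arcs. To apply it, replace each group $e$ by an arc $e'\to e''$ of probability $p_e$, and add arcs $u\to e'$ and $e''\to u$ of probability 1 for all $u\in e$.

Thus levels are submodular. The gain $g_v(u\mid S)$ does not increase as $S$ grows, and
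$$\varphi_v(T)\le\varphi_v(S)+\sum_{u\in T}g_v(u\mid S).\tag{2}$$

The next lemma concerns two users who would both gain much from one seed $u$. It says that a seed which helps the less well covered of them also helps the other.

**Lemma 2** (Exchange inequality). *If $\varphi_v(S)\le\varphi_w(S)<\infty$, then for all $u,u'\in V$,*
$$g_w(u'\mid S)\ \ge\ \min\{g_w(u\mid S),\ g_v(u\mid S),\ g_v(u'\mid S)\}-2 .$$

*Proof.* Assume $v\ne w$, and let $r_z(a)=q_z(S+a)/q_z(S)$. It suffices to show that
$$r_w(u')\le r_w(u)+r_v(u')+r_v(u).\tag{3}$$
The event $w\not\leftrightarrow S+u'$ is contained in the union of
$$E_1=\{w\not\leftrightarrow S+u\},\quad E_2=\{v\leftrightarrow w,\ v\not\leftrightarrow S+u'\},\quad E_3=\{w\leftrightarrow u,\ w\not\leftrightarrow S+v\}.$$
By definition, $\mathbb P[E_1]=r_w(u)\,q_w(S)$. Since $\leftrightarrow$ is an equivalence relation,
$$J:=\mathbb P[v\leftrightarrow w,\ v\not\leftrightarrow S]=q_v(S)-q_v(S+w)=q_w(S)-q_w(S+v).$$
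Lemma 1 gives
$$\mathbb P[E_2]=q_v(S+u')-q_v(S+u'+w)\le q_v(S+u')(1-r_v(w))=r_v(u')J\le r_v(u')\,q_w(S).$$

For $E_3$, we may assume $q_w(S+v)>0$. Then $q_v(S+w)>0$ as well, because $q_v(S)\ge q_w(S)$. We have
$$\mathbb P[w\leftrightarrow u\mid w\not\leftrightarrow S+v]\le\mathbb P[w\leftrightarrow u\mid w\not\leftrightarrow v]\le\mathbb P[v\not\leftrightarrow u\mid v\not\leftrightarrow w]\le\mathbb P[v\not\leftrightarrow u\mid v\not\leftrightarrow S+w].$$
The first and third steps use Lemma 1. The second holds because $u$ cannot lie in two components. The last probability is at most $q_v(S+u)/q_v(S+w)$, so
$$\mathbb P[E_3]\le q_v(S+u)\,\frac{q_w(S)-J}{q_v(S)-J}\le q_v(S+u)\,\frac{q_w(S)}{q_v(S)}=r_v(u)\,q_w(S).$$
Adding the three bounds and dividing by $q_w(S)$ proves Eq. (3). □

### 3.2 Our Algorithm

ROI-Greedy spends about $c(S^*)$ to shrink the missing *revenue* by a constant factor. ROI-Boost first spends $O(c(S^*))$ at a time to halve the missing *levels*, and then lets ROI-Greedy finish.

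**Relaxation.** Fix a budget $\gamma$, a power of two $k\ge2$, and a target $\tau$. We encode a set $T$ with $c(T)\le\gamma$ by 0/1 variables. Here $x_u=1$ iff $u\in T$, and for $\ell=2,\dots,k$, $y_{v,\ell}=1$ iff $\ell=\lfloor\min\{\varphi_v(T),k\}\rfloor$. Define
$$Y_{v,\ell}=\sum_{j\ge\ell}y_{v,j},\qquad \mathrm{val}(y)=\sum_{v,\ell}y_{v,\ell}\,(1-96\cdot2^{-\ell}).$$
Let $P$ be the convex hull of the encodings with $\mathrm{val}(y)\ge\tau$. Every point of $P$ satisfies
$$0\le x\le1,\quad x_u=0\text{ if }c_u>\gamma,\quad c(x)\le\gamma,\quad y\ge0,\quad Y_{v,2}\le1,\quad \mathrm{val}(y)\ge\tau.\tag{4}$$

For $D\ge1$ and $\varphi_v(S)\le\ell-D/2$, the *cut* $(S,v,\ell,D)$ is the inequality
$$\sum_u b_{v,u}\,x_u\ge \frac D4\,Y_{v,\ell},\tag{5}$$
where $b_{v,u}\ge0$ is a rational lower estimate of $\min\{g_v(u\mid S),D\}$ with error at most $1/(4n)$. Cuts are valid for $P$. Indeed, if $\varphi_v(T)\ge\ell$, then Eq. (2) gives $\sum_{u\in T}\min\{g_v(u\mid S),D\}\ge D/2$, and the estimates lose at most $1/4$ in total.

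**Raising levels by $D$.** For given $D$ and $x$, write
$$a_v(u\mid S)=\min\{D,\ \max\{0,\ g_v(u\mid S)-2\}\},\qquad H_v(B\mid S)=\sum_u x_u\min\{a_v(u\mid S),B\}.$$

> **Algorithm 1: Boost$(S,x,D)$**
>
> While $x\ne0$:
> 1. Form $S'$ by adding each $u$ to $S$ independently with probability $\min\{1,64x_u\}$.
> 2. A user $u$ with $x_u>0$ *survives* if some $v$ satisfies
> $$\varphi_v(S')\le k,\qquad \varphi_v(S')-\varphi_v(S)\le D,\qquad H_v\big(a_v(u\mid S')\mid S'\big)\ge D/2.\tag{6}$$
> 3. Double $x_u$ for each survivor, set all other $x_u$ to 0, and set $S\leftarrow S'$.
>
> Return $S$.

**Rounding.** Given $(x,y)$ satisfying Eq. (4), call $v$ *heavy* if $Y_{v,2}\ge1/4$ and *light* otherwise. For heavy $v$, let $\ell_v$ be the largest $\ell$ with $Y_{v,\ell}\ge1/8$. Let $A=\sum_{v\text{ light}}Y_{v,2}$.

> **Algorithm 2: Round$(x,y)$**
> 1. Set $S\leftarrow\emptyset$. For $D=k/2,k/4,\dots,1$:
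>    - Set $S\leftarrow\text{Boost}(S,64x,D)$.
>    - Test the cut $(S,v,\ell_v,D)$ for every heavy $v$ with $\varphi_v(S)<\ell_v-D$.
> 2. Set $R\leftarrow\emptyset$. While $c(R)<48\gamma$:
>    - Call a light $v$ *done* if $\varphi_v(R)\ge1$, and *open* otherwise.
>    - Leave the loop if $\sum_{v\text{ done}}Y_{v,2}\ge A/2$.
>    - Test the cut $(R,v,2,1)$ for every open $v$.
>    - Add to $R$ the $u$ with $x_u>0$ that maximizes $\sum_{v\text{ open}}b_{v,u}/c_u$.
> 3. Return $S\cup R$.
>
> If a tested cut is violated, stop and return it. If a call to Boost exceeds $\lceil\log_4(4nk)\rceil$ iterations, give up.

> **Algorithm 3: ROI-Boost**
>
> Let $k_0=2+\log_2\max\{1,n/c_{\min}\}$, and record the set $\emptyset$.
> 1. Range over all $\gamma=2^ic_{\min}\le2c(V)$ with $i\ge0$, all powers of two $k\in[2,2k_0]$, and all multiples $\tau$ of $\gamma$ in $[0,n]$. For each triple, search for a point of $P$ by the ellipsoid method, treating each query point as follows.
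>    - If it violates Eq. (4), return the violated constraint.
>    - Otherwise run Round repeatedly. If a run finds a violated cut, return that cut.
>    - If no run does, record the sets produced and end this search.
> 2. Run ROI-Greedy starting from each recorded set. Output the most profitable result, $S^\circ$.

**Slack.** For use in Section 4, our analysis permits three deviations.

- (S1) In Boost, $u$ may also survive if some $v$ with $\varphi_v(S')<\infty$ has $\varphi_v(S')-\varphi_v(S)\le2D$ and $H_v(a_v(u\mid S')\mid S')\ge D/4$.
- (S2) Step 1 of Round may also test any heavy $v$ with $\varphi_v(S)\le\ell_v-D/2$.
- (S3) Step 2 of Round may treat any light $v$ with $\varphi_v(R)\le3/2$ as open.

**Theorem 1.** *There is an absolute constant $C$ with the following property. On any mutual network, given the oracle and $\delta\in(0,1)$, ROI-Boost runs in time polynomial in the input size, $1/c_{\min}$ and $\log(1/\delta)$. With probability at least $1-\delta$, for every nonempty $T\subseteq V$ and every real $k\ge2$,*
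$$f(S^\circ)-c(S^\circ)\ \ge\ f(T)-c(T)\ln\Big(1+\frac{\sigma(T)+2^{-k}f(T)}{c(T)}\Big)-C\,c(T)\ln k.\tag{7}$$

**Corollary 1.** *Suppose that Eq. (7) holds for all such $T$ and $k$.*

1. *If $S^*\neq\emptyset$, the loss of $S^\circ$ is at most $c(S^*)\big[\ln(1+\frac{\sigma(S^*)}{c(S^*)})+O(\ln\ln(16+\frac{f(S^*)}{c(S^*)}))\big]$.*
2. *Let $U=\min_S\,(c(S)+n-f(S))$. Then $c(S^\circ)+n-f(S^\circ)\le O(\ln\ln(16+n/U))\cdot U$.*

*Proof.* For the first claim, take $k=2+\log_2(f(S^*)/c(S^*))$. For the second, let $T$ attain $U$. If $T=\emptyset$, then $S^\circ$ is optimal, as its profit is non-negative. Otherwise take $k=2+\log_2(n/U)$, and use $\ln(1+z)\le z$ and $\sigma(T)\le n-f(T)$. □

By the reduction of Example 1, the second problem is $\Omega(\ln n)$-hard to approximate on directed networks.

### 3.3 Proof of Theorem 1

We use four lemmas, proved in the appendix. The first is the key step. A seed may be useful to a great many users, so a union bound over them would be too costly. Lemma 2 lets us follow only the user of lowest level, whose progress is shared by the others.

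**Lemma 3.** *In each iteration of Boost, each user survives with probability at most $1/4$, conditioned on the past.*

**Lemma 4.** *Let $\bar S=\mathrm{Boost}(S,x,D)$. Then $\mathbb E[c(\bar S\setminus S)]\le128\,c(x)$. For each $v$, the event*
$$\varphi_v(\bar S)\le k,\qquad\varphi_v(\bar S)-\varphi_v(S)\le D,\qquad\sum_ux_u\min\{g_v(u\mid\bar S),D\}\ge2D\tag{8}$$
*has probability at most $e^{-15D}$. Here $x$ is the input vector.*

**Lemma 5.** *If $(x,y)$ satisfies Eq. (4), then with probability at least $1/4$, Round returns either a violated cut or a set $X$ with $f(X)\ge\mathrm{val}(y)$ and $c(X)\le2^{16}\gamma\log_2k$.*

**Lemma 6.** *Let $f$ be monotone and submodular, and let $T\ne\emptyset$. Started from $X$, ROI-Greedy ends with profit at least*
$$f(T)-c(X)-c(T)-c(T)\ln\max\Big\{1,\frac{f(T)-f(X)}{c(T)}\Big\}.$$

Given a separation routine for a 0/1 polytope, the ellipsoid method finds a point of the polytope or proves it empty in polynomially many queries [9]. Every inequality that we return is valid for $P$. So if $P\neq\emptyset$, the search ends at a point that satisfies Eq. (4) and at which no run of Round finds a cut.

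We repeat Round $O(\log(m/\delta))$ times per query, where $m$ bounds the total number of queries. With probability at least $1-\delta$, some run succeeds in the sense of Lemma 5 at every query where Round is called. Assume that this happens.

Fix $T$ and $k$. Replacing $k$ by $\min\{k,k_0\}$ and rounding up to a power of two affects only $C$, because $2^{-k_0}f(T)\le c(T)$. Let $E=\sigma(T)+2^{-k}f(T)$, and take $\gamma\in[c(T),2c(T))$.

Consider the encoding of $T$. For a user $v$, write $q=q_v(T)$ and $p=1-q$.

- If $q>1/4$, then $v$ contributes $0\ge p-4pq$ to val.
- If $q\le1/4$, then $v$ contributes at least $1-96(2q+2^{-k})\ge p-256pq-128\cdot2^{-k}p$.

The encoding therefore has value at least $f(T)-256E$, and the encoding of $\emptyset$ has value 0. So $P\neq\emptyset$ for some target $\tau\ge f(T)-256E-\gamma$. That search records a set $X$ with
$$f(T)-f(X)\le256E+2c(T),\qquad c(X)\le2^{17}c(T)\log_2k.\tag{9}$$
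Lemma 6 now gives Eq. (7). There are polynomially many triples $(\gamma,k,\tau)$, and Round takes polynomial time. □

### 3.4 Tightness of Approximation

**Theorem 2.** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Fix rationals $s,\kappa>0$ and a constant $0\le L<\ln(s\kappa)$. Consider mutual networks with groups of any size and $c_{\min}\ge1$, given together with a number $\gamma$ such that every optimal solution satisfies*
$$c(S^*)\le\gamma,\qquad\sigma(S^*)\le(s+2)\gamma,\qquad f(S^*)\le(se^\kappa+1)\gamma .$$
*No randomized polynomial-time algorithm achieves loss at most $L\gamma$ with probability $2/3$ on all such instances.*

For $s\ge1$ and $\kappa\ge2$, Eq. (7) with $k=2+2\kappa$ bounds the loss on these instances by $\gamma(\ln s+O(\ln\kappa))$. Theorem 2 rules out every coefficient below $\ln s+\ln\kappa$. Thus the coefficient of the logarithmic term is optimal, and so is the order of the doubly logarithmic term.

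## 4 PROFIT MAXIMIZATION WITHOUT AN ORACLE

### 4.1 Our Algorithm

Since exact spreads are #P-hard to compute, we estimate them, as [11] does. Let $\bar k=\lceil2k_0\rceil$, and set
$$\epsilon=\frac1{2^{13}n^2\bar k},\qquad \eta=\min\Big\{\frac{c_{\min}}n,\ \epsilon\,2^{-2\bar k-5}\Big\}.$$
Draw $O((n+\log(1/\delta))/\eta^2)$ independent samples of the live groups. Let $\hat q_v(S)$ be the fraction of samples in which $v\not\leftrightarrow S$, and let $\hat f=\sum_v(1-\hat q_v)$. We run ROI-Boost on these estimates, with the thresholds given below.

### 4.2 Theoretical Analysis

**Theorem 3.** *With a larger constant $C$, Theorem 1 holds for the sampled algorithm, which uses no oracle.*

*Proof.* The number of samples is polynomial, since $2^{\bar k}$ is polynomial in $n$ and $1/c_{\min}$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta/2$ we have $|\hat q_v(S)-q_v(S)|\le\eta$ for all $v$ and $S$. Condition on this event, and run the remainder with failure probability $\delta/2$.

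We can then compute $\min\{\varphi_v(S),2\bar k+4\}$ within $\epsilon$. For users of level at most $k+1$, this gives $a_v(u\mid S)$ and $\min\{g_v(u\mid S),D\}$ within $2\epsilon$, which suffices for the coefficients of Eq. (5). The cap on iterations keeps $\sum_ux_u\le256n^2k$ inside Boost. Hence the last quantity in Eq. (6) is known within $1/16$.

We make the comparisons as follows.

- In Eq. (6), use the thresholds $k+\frac12$, $\frac{3D}2$ and $\frac{3D}8$.
- In Step 1 of Round, use the threshold $\ell_v-\frac{3D}4$.
- In Step 2 of Round, use the threshold $\frac54$.

Every decision is then permitted by (S1)–(S3) for the true network, so Eq. (9) still holds.

Finally, $\hat f$ is monotone and submodular, and $|\hat f-f|\le c_{\min}\le c(T)$. Applying Lemma 6 to $\hat f$ and selecting the output by estimated profit loses only a further $O(c(T))$. □

Corollary 1 carries over. In its case $T=\emptyset$, we have $U=n$ and the output has profit at least $-n\eta\ge-n$.

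## 5 OTHER RELATED WORK

Guarantees for a submodular function minus a modular one have been obtained under weak submodularity [10, 20], without monotonicity [4], and in terms of curvature [6]. These results treat $f$ as a black box. For undirected networks, Khanna and Lucier [13] and Schoenebeck et al. [16] study the ratio of the greedy algorithm for a fixed number of seeds.

The level $\varphi_v(S)$ is a probabilistic analogue of the edge connectivity between $v$ and $S$. Meeting connectivity demands at minimum cost is the *source location* problem [15], for which Kortsarz and Nutov [14] give ratio $O(k)$ on undirected graphs with demands at most $k$. Lemma 2 was suggested by the uncrossing of minimum cuts used in that area. Eq. (3) has the form of the three-hop inequality of metric facility location [17].

Our cuts are variants of Wolsey's inequalities for submodular cover [19]. Generating cuts from failed roundings follows Carr et al. [5]. Bounding the survival probability of each element separately resembles quasi-uniform sampling [18]. Lemma 6 is the analysis of [8, 11] with a warm start, and the proof of Theorem 2 borrows the repeated covering argument of [11].

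## 6 CONCLUSIONS

Under mutual influence, the logarithmic loss of profit maximization is paid only on the uncertain audience, and the rest of the audience costs a double logarithm. For hypergraphs, both terms are necessary unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Our lower bound uses large groups, so we do not determine the optimal loss for ordinary graphs. It would also be useful to match Eq. (7) with a fast combinatorial algorithm.

## APPENDIX

**A tail bound.** Consider one iteration of Boost. Give each $u$ an independent Poisson clock of rate $x_u$, and let $S_t$ be $S$ together with the users whose clocks have rung by time $t$. Since $1-e^{-64x_u}\le\min\{1,64x_u\}$, we can couple the clocks with Step 1 so that $S_{64}\subseteq S'$.

Let $\alpha_t(u)\in[0,B]$ be determined by $S_{t-}$. Let $Z$ be the sum of $\alpha_t(u)$ over all rings $(t,u)$ with $t\le64$, and let $I=\int_0^{64}\sum_ux_u\alpha_t(u)\,dt$. The exponential martingale of the clocks gives
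$$\mathbb E\exp\Big(-\frac ZB+\int_0^{64}\sum_ux_u\big(1-e^{-\alpha_t(u)/B}\big)\,dt\Big)\le1 .$$
As $1-e^{-z}\ge z/2$ on $[0,1]$, Markov's inequality yields
$$\mathbb P[Z\le z_0\text{ and }I\ge I_0]\le\exp\big((z_0-I_0/2)/B\big).\tag{10}$$

**Proof of Lemma 3.** Fix $u$. For $B>0$ and $X\supseteq S$, let $F_B(X)$ be the set of users $v$ such that
$$\varphi_v(X)<\infty,\quad\varphi_v(X)-\varphi_v(S)\le2D,\quad a_v(u\mid X)\ge B,\quad H_v(B\mid X)\ge D/8 .$$
Levels increase and gains decrease with $X$, so $F_B(X)$ shrinks as $X$ grows.

Suppose that $u$ survives because of $v$, possibly under (S1). Then $a_v(u\mid S')>0$. Choose an integer $j\ge0$ such that $B=D2^{-j}$ satisfies $B\le a_v(u\mid S')<2B$. We have $H_v(B\mid S')\ge H_v(2B\mid S')/2\ge D/8$, so $F_B(S')\neq\emptyset$.

We now bound the probability of this event for a fixed $B$. At time $t$, let $v_t$ be a user of lowest level in $F_B(S_{t-})$, and put
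$$\alpha_t(u')=\min\{a_{v_t}(u'\mid S_{t-}),B\}.$$
If $F_B(S_{t-})$ is empty, put $\alpha_t=0$.

Suppose that $w\in F_B(S')$. Then $w\in F_B(S_{t-})$ for all $t\le64$. In particular, $v_t$ always exists, and $I\ge64\cdot D/8=8D$. Both $w$ and $v_t$ have gain at least $B+2$ from $u$. By Lemma 2, a ring of $u'$ at time $t$ therefore raises the level of $w$ by at least $\alpha_t(u')$. That level rises by at most $2D$ in total, so $Z\le2D$.

By Eq. (10), $\mathbb P[F_B(S')\ne\emptyset]\le e^{-2D/B}$. Summing over $j$ gives $\sum_{j\ge0}e^{-2^{j+1}}<1/4$. □

**Proof of Lemma 4.** Let $x^{(i)}$ be the vector at the start of iteration $i$. By Lemma 3, Boost ends almost surely, and $\mathbb E[c(x^{(i+1)})]\le\frac12\mathbb E[c(x^{(i)})]$. Iteration $i$ spends at most $64\,c(x^{(i)})$ in expectation, which proves the cost bound.

Suppose that Eq. (8) holds. Then $v$ meets the first two conditions of Eq. (6) in every iteration. Among the users dropped in iteration $i$, if there are any, take one with the largest $a_v(u\mid S')$. It fails the third condition, so
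$$\sum_{u\text{ dropped}}x^{(i)}_u\,a_v(u\mid\bar S)\le\sum_{u\text{ dropped}}x_u^{(i)}\,a_v(u\mid S')<D/2 .$$
Thus $M_i=\sum_ux^{(i)}_ua_v(u\mid\bar S)$ satisfies $M_{i+1}\ge2(M_i-D/2)$. If $M_1\ge D$, then $M_i\ge D$ for all $i$, which is impossible because the final vector is zero. Hence $M_1<D$.

Since $\min\{g_v,D\}\le a_v+\min\{g_v,2\}$, Eq. (8) now implies
$$\sum_ux_u\min\{g_v(u\mid\bar S),2\}>D.$$
Apply Eq. (10) to the first iteration, with $B=2$ and $\alpha_t(u)=\min\{g_v(u\mid S_{t-}),2\}$, taken to be 0 once the level of $v$ is infinite. On the event (8), we have $Z\le D$ and $I\ge64D$. Its probability is therefore at most $e^{-31D/2}$. □

**Proof of Lemma 5.** *Heavy users.* For the analysis, let all calls to Boost run to completion, using exact tests beyond the iteration cap. Let $\mathcal N$ be the event that no cut tested in Step 1 is violated.

Fix a heavy $v$, and call $\ell_v-\varphi_v(S)$ its *deficit*. The deficit is initially at most $k$. Suppose that it is at most $2D$ before the call with parameter $D$, and more than $D$ afterwards. On $\mathcal N$, the tested cut gives
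$$\sum_u64x_u\min\{g_v(u\mid S),D\}\ge64\cdot\frac D4\cdot\frac18=2D,$$
so the event (8) occurs in that call.

Consequently, on $\mathcal N$, the final deficit is at most 1 if the event (8) never occurs. It is at most $2D$ if the event first occurs at parameter $D$. By Lemma 4,
$$\mathbb E[q_v(S)\mathbf 1_{\mathcal N}]\le2^{-\ell_v}\Big(2+\sum_{D\ge1}4^De^{-15D}\Big)\le3\cdot2^{-\ell_v}.$$

Each of the following events has probability at most $1/4$.

- $\mathcal N$ holds and $\sum_{v\text{ heavy}}q_v(S)>12\sum_{v\text{ heavy}}2^{-\ell_v}$. This follows from Markov's inequality.
- $c(S)>2^{15}\gamma\log_2k$. This follows from Lemma 4 and Markov's inequality.
- Some call exceeds the iteration cap. This follows from Lemma 3 and a union bound over users and calls.

The choice of $\ell_v$ ensures $\sum_{\ell\le\ell_v}y_{v,\ell}\ge1/8$, so $v$ contributes at most $1-12\cdot2^{-\ell_v}$ to $\mathrm{val}(y)$. If $\mathcal N$ holds and none of the three events occurs, then the expected number of heavy users reached by $S$ is at least their contribution to $\mathrm{val}(y)$.

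*Light users.* These contribute at most $A$ to $\mathrm{val}(y)$. Suppose that Step 2 finds no violated cut. If it stops because of the done users, then there are at least $2A$ of them, and each is reached with probability at least $1/2$.

In every other iteration, summing the cuts gives $\sum_ux_u\sum_{v\text{ open}}b_{v,u}>A/8$. Since $c(x)\le\gamma$, the chosen $u$ has $\sum_{v\text{ open}}b_{v,u}>Ac_u/(8\gamma)$. In particular $u\notin R$, so there are at most $n$ such iterations.

Adding $u$ raises the probability of reaching an open $v$ by at least
$$2^{-3/2}\big(1-2^{-g_v(u\mid R)}\big)\ge b_{v,u}/6 .$$
Each unit of cost thus reaches at least $A/(48\gamma)$ further light users in expectation. Under either stopping rule, $R$ reaches at least $A$ light users in expectation. Moreover $c(R)\le49\gamma$, since $c_u\le\gamma$ whenever $x_u>0$.

The set $X=S\cup R$ has the claimed spread and cost. □

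**Proof of Lemma 6.** Write $F=f(T)$, $b=c(T)$ and $G=F-f(X)$. If $G\le b$, the claim holds because the profit never decreases.

Otherwise, consider a moment at which the revenue is $y$. By submodularity, the best ratio is at least $(F-y)/b$, so the algorithm continues until the revenue is at least $F-b$. A step from revenue $y$ to revenue $y'$ has ratio at least $\max\{1,(F-z)/b\}$ for every $z\in[y,y']$. The total increase in profit is therefore at least
$$\int_{f(X)}^{F-b}\Big(1-\frac b{F-z}\Big)dz=G-b-b\ln\frac Gb .$$
Adding $f(X)-c(X)$ proves the claim. □

**Proof of Theorem 2.** It is NP-hard to approximate set cover on $N$ items within $\alpha\ln N$, for any constant $\alpha<1$ [7]. Suppose that an algorithm as in the theorem exists. Choose $\xi\in(0,1]$ with $L+2\xi\le\ln(s\kappa)$.

*Construction.* Take an instance with $N$ items, $M$ sets and minimum cover size $K$. Let
$$a=\lceil(M+1)/\xi\rceil,\qquad\gamma=Ka,\qquad Q=(1+\kappa/N)^N,\qquad W=\lceil sQ\gamma\rceil .$$
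The network has three parts.

- Each set is a user of cost $a$.
- A *hub* of $W$ users forms a group of probability 1. Each hub user costs $W+M+\lceil L+1\rceil\gamma$, so no solution with loss at most $L\gamma$ contains one.
- Each item gives a group of probability $\kappa/(N+\kappa)$, consisting of the hub and the sets that contain the item.

A collection $S$ of sets misses the hub exactly when no group of a covered item is live. If $S$ leaves a fraction $\rho$ of the items uncovered, this has probability
$$(1+\kappa/N)^{\rho N}/Q\ \ge\ (1+\kappa\rho)/Q .$$

*The promise.* Let $O$ be a minimum cover. Any collection of more than $K$ sets costs at least $a>M$ more than $O$ and earns at most $M$ more. Hence $c(S^*)\le\gamma$. Furthermore,
$$\sigma(S^*)\le n-f(S^*)\le n-f(O)+\gamma\le W/Q+M+\gamma\le(s+2)\gamma ,$$
and $f(S^*)\le W+M\le(se^\kappa+1)\gamma$.

*One round.* Suppose that the algorithm succeeds and returns $tK$ sets, leaving a fraction $\rho$ uncovered. Comparing with $O$ shows that the loss is at least $(W/Q)\kappa\rho+(t-1)\gamma-M$. Therefore
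$$t+s\kappa\rho\le L+1+\xi.\tag{11}$$
It follows that $t\le t_0:=\ln(s\kappa)+1$. If $\rho>0$, the inequality $s\kappa\rho\ge1+\ln(s\kappa\rho)$ also gives $t+\xi\le\ln(1/\rho)$. In that case $\rho<1$, and $t\le\alpha\ln(1/\rho)$ with $\alpha=t_0/(t_0+\xi)<1$.

*Repetition.* Guess $K$, and repeat on the uncovered items. Each residual instance has optimum at most $K$. We try every possible value of that optimum, with independent repetitions, and keep an output $S$ that satisfies Eq. (11) for $t=|S|/K$. Such an output is found with high probability.

The values $\ln(1/\rho)$ of all rounds but the last sum to at most $\ln N$. We thus obtain a cover of size at most $(\alpha\ln N+t_0)K$ in randomized polynomial time, which implies $\mathrm{NP}\subseteq\mathrm{BPP}$. □
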